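\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Al}{\underline{A}}
\newcommand{\fl}{\underline{f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Differentially Private Distributed Optimization with Finite Differences:
Query Placement, Cauchy Tails, and a Sharp $d^{1/6}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

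\begin{document}
\maketitle

\begin{abstract}
A random directional derivative can be released privately, without additive noise, when adjacent losses have gradients within a small relative discrepancy $\chi$. An implementable method uses two function values instead. We ask how its privacy depends on where these two values are queried. If the query points are symmetric about the iterate, no direction law gives any privacy. We therefore shift their midpoint at random and let $\lambda$ be the ratio of the probe radius to the shift radius. With a random scalar gain, the estimator keeps the usual convergence rates and is $(\epsilon,\delta)$-differentially private with $\delta=O(\chi(1+\lambda+\lambda^{1/3}d^{1/6}))$ for fixed $\epsilon>0$. This holds for all continuously differentiable convex losses on $\R^d$ and at every smoothing scale. The bound is sharp for $\lambda\le d^{-1/2}$, where it is dimension-free, and for $\lambda\ge1$. In particular, two independent Gaussian queries give $\delta\asymp\min\{1,\chi d^{1/6}\}$. The main tool is a Cauchy-type tail inequality comparing the increments of a convex function with those of any function of pointwise smaller slope.
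\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize a sum of local losses by alternating local descent with averaging over a network~\cite{nedic}. When only function values are available, the gradient is replaced by a two-point estimator~\cite{duchi,nesterov,shamir}. The transmitted states reveal these estimates, and differential privacy~\cite{dwork} is normally obtained by adding noise to them. For a two-point estimator it suffices to clip and perturb the scalar difference~\cite{dpzero,tang}.

Whether additive noise can be avoided depends on which losses are considered adjacent. Gupta et al.~\cite{gupta} showed that estimators which vanish on the zero loss are not private under unrestricted adjacency. Wang and Tang~\cite{wang} required adjacent losses to have relative gradient discrepancy at most $\chi$ everywhere. They proved that $(u^\top\nabla f(x))u$ is then private if $u$ is uniform on the ball, although it is not if $u$ is uniform on the sphere. Their proof reduces the likelihood ratio to a Cauchy variable. It requires $\chi<2\tanh(\epsilon/d)$ and gives $\delta$ of order $d\chi(1/\epsilon+\ln(1/\chi))$ for $\epsilon\le1$. Hu et al.~\cite{hu} treated several Gaussian directions applied to a unit vector, with a bound on $\epsilon$ that grows with $d$. Relative sensitivity was studied earlier by Hendrikx et al.~\cite{hendrikx}, whose mechanism adds noise proportional to the gradient norm and also has a dimension-dependent guarantee.

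These positive results all use exact derivatives, and the privacy of the finite-difference algorithm in~\cite{wang} is left open there. Passing to derivatives also erases a design choice. The two query points may be symmetric about the iterate, independent, or close together at a random location, and all these choices have the same limit. This leads to our question: \emph{does the placement of the query pair affect privacy, and by how much?} We show that it accounts for the whole range from no privacy to dimension-free privacy. Our contributions are as follows.

\begin{itemize}
\item We prove that symmetric differences are not private under the adjacency of~\cite{wang}, whatever the direction law and the smoothing radius. In particular, the finite-difference algorithm of~\cite{wang} admits no guarantee with $\delta<1$ (Theorem~\ref{thm:neg}).

\item We extend the Cauchy reduction from linear to convex losses. If $f$ is convex and $\norm{\nabla w}\le\norm{\nabla f}$, the ratio of the increments of $w$ and $f$ across a randomly shifted Gaussian pair has a Cauchy-type tail of scale $O(1+\lambda+\lambda^{1/3}d^{1/6})$ (Theorem~\ref{thm:cauchy}). A matching construction determines the worst-case privacy profile up to absolute constants, simultaneously in $\epsilon$, $\chi$ and $d$, for all $\lambda\ge1$ and all $\lambda\le d^{-1/2}$ (Theorem~\ref{thm:single}).

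\item We obtain an implementable distributed algorithm with the convergence rates of~\cite{wang}. For fixed $\epsilon>0$, its whole trajectory has $\delta=O(\chi)$ online and $\delta=O(T\chi)$ offline (Theorem~\ref{thm:traj}). Both bounds improve by a factor of at least order $d$ on those proved in~\cite{wang} for exact derivatives.
\end{itemize}

The ingredients of the estimator have precedents. Duchi et al.~\cite{duchi} perturbed the base point to control the variance for nonsmooth losses, and log-Laplace multipliers were used for privacy in~\cite{haney}. Our analysis follows gradient curves to pass from slopes to values, as Daniilidis and Drusvyatskiy~\cite{dd} do. It is also related to the maximal Gaussian perimeter of convex sets, which is of order $d^{1/4}$ by Ball~\cite{ball} and Nazarov~\cite{nazarov}; see also~\cite{np}, and~\cite{intrinsic} for anti-concentration bounds that retain curvature. We borrow Nazarov's balance between normal and radial motion and his use of random facets, which we take sparse in the manner of Talagrand~\cite{talagrand}. Our exponent is $1/6$ rather than $1/4$ because the slope condition holds everywhere, including near the edges of a sublevel set. To our knowledge, Theorem~\ref{thm:cauchy} is new.

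\paragraph*{Notation} We write $\norm{\cdot}$ for the Euclidean norm, $t_+=\max\{t,0\}$, $\Pi_K$ for the projection onto a closed convex set $K$, and $DW$ for the Jacobian of a vector field $W$. For a random vector $X$, $\norm{X}_{L^2}=(\E\norm X^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

We use the model of~\cite{wang}. There are $N$ agents and a symmetric doubly stochastic weight matrix $P$ with $\sigma\coloneqq\norm{P-\frac1N\mathbf1\mathbf1^\top}_2<1$. In round $t=0,\dots,T-1$, agent $i$ has a convex $C^1$ loss $f_{i,t}:\R^d\to\R$, where $d\ge2$. It forms an estimate $g_i(t)$ from two values of this loss and broadcasts
\begin{equation}\label{eq:update}
x_i(t+1)=\sum\nolimits_jP_{ij}x_j(t)-\eta_tg_i(t).
\end{equation}
All losses are fixed in advance. In the \emph{online} setting they may vary with $t$, and in the \emph{offline} setting $f_{i,t}=f_i$. The adversary knows $P$, the deterministic initial states, the radii and the step sizes $\eta_t>0$. It sees every broadcast and can therefore compute every $g_i(t)$.

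\subsection{Preliminaries on Differential Privacy}

\begin{definition}[Adjacency]\label{def:adj}
Let $\chi\in(0,1]$. Two convex $C^1$ functions $f,h$ are \emph{$\chi$-close} if
\[
2\norm{\nabla f(y)-\nabla h(y)}\le\chi\norm{\nabla f(y)+\nabla h(y)}\qquad\text{for all }y\in\R^d.
\]
Two instances are adjacent if they differ by replacing one $f_{i,t}$ (online), or one $f_i$ (offline), with a $\chi$-close function.
\end{definition}

This is the condition in~\cite[Assumption~4]{wang}. By the triangle inequality,
\begin{equation}\label{eq:close}
\norm{\nabla h-\nabla f}\le\tfrac\chi2\norm{\nabla f}
\ \Longrightarrow\ f,h\text{ are $\chi$-close}\ \Longrightarrow\
\norm{\nabla h-\nabla f}\le2\chi\norm{\nabla f}.
\end{equation}
For probability laws $\mathsf P,\mathsf Q$, let $\delta_\epsilon(\mathsf P,\mathsf Q)=\sup_S\{\mathsf P(S)-e^\epsilon\mathsf Q(S)\}$. A release is $(\epsilon,\delta)$-differentially private if its laws satisfy $\delta_\epsilon\le\delta$ for every ordered adjacent pair.

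\subsection{Preliminaries on Convex Functions and Gaussian Vectors}

We use four known facts, in which $Z$ is a standard Gaussian vector.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The flow $S_t$ of $\dot y=-\nabla f(y)$, for convex $C^1$ $f$, exists for all $t\ge0$ and is nonexpansive. The function $t\mapsto\norm{\nabla f(S_ty)}$ is nonincreasing, and $\norm{\nabla f(S_ty)}\le\norm{\nabla f(p)}+\norm{y-p}/t$ for all $p$ and $t>0$ \cite[Theorems~3.1 and~3.2]{brezis}.
\item $\E\exp(\dist(Z,S)^2/4)\le1/\Prob(Z\in S)$ for every Borel set $S$ \cite{maurey}.
\item $\E(\inner{W(Z)}{Z}-\dv W(Z))^2=\E\norm{W(Z)}^2+\E\tr(DW(Z)^2)$ for every Lipschitz vector field $W$ \cite{bellec}.
\item If two Gaussian vectors satisfy $\E X_i=\E X_i'$ and $\E(X_i-X_j)^2\le\E(X_i'-X_j')^2$ for all $i,j$, then $\E\max_iX_i\le\E\max_iX_i'$ \cite[Theorem~2.2.3]{adler}.
\end{enumerate}

\section{Shifted Zeroth-Order Distributed Algorithm}

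\subsection{Design of the Query Points}

A symmetric difference at $x$ sees only the odd part of $f$ about $x$. Closeness is measured against the whole gradient, which may come almost entirely from the even part. The next theorem shows that no direction law overcomes this mismatch.

\begin{theorem}\label{thm:neg}
Fix $x\in\R^d$, $\beta>0$ and $\chi\in(0,1]$, and let $\mathsf P_f$ be the law of $\frac{f(x+\beta u)-f(x-\beta u)}{2\beta}\,u$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every law of $u$ with $\Prob(u=0)=0$, there are $\chi$-close $f,h$ such that $\mathsf P_f$ and $\mathsf P_h$ are mutually singular.
\item If $u$ is uniform on the unit ball, there are $\chi$-close $C^\infty$ functions $f$ and $h=(1+\chi/2)f$ with $\nabla f(x)\ne0$ and $\delta_\epsilon(\mathsf P_f,\mathsf P_h)\ge1-2^{-d}$ for all $\epsilon$.
\end{enumerate}
In both parts the functions can be chosen Lipschitz, or alternatively smooth and strongly convex.
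\end{theorem}

\begin{proof}
By translating and rescaling, assume $x=0$ and $\beta=1$.

(i) By Fubini's theorem, some unit vector $e$ has $e^\top u\ne0$ almost surely. Take $f(y)=\norm y^2$ and $h(y)=\norm y^2+\frac\chi4(e^\top y)_+^2$, so that $\norm{\nabla h-\nabla f}\le\frac\chi4\norm{\nabla f}$. The estimate is always zero under $f$ and almost surely nonzero under $h$. The same holds for $\sqrt{1+f}$ and $\sqrt{1+h}$, which are Euclidean norms of vectors of nonnegative convex Lipschitz functions. These two are $\chi$-close by~\eqref{eq:close}, since $1-\chi/8\le\sqrt{(1+f)/(1+h)}\le1$.

(ii) Let $\varphi$ be a smooth compactly supported function on $[0,\infty)$ that equals $t$ near $t=0$, increases strictly on $[0,\frac14]$, and equals $1$ on $[\frac14,1]$. For large $M$, the function
\[
f(y)=y_1\varphi(\norm y^2)/\norm y^2+M\sqrt{1+\norm y^2}
\]
is convex and Lipschitz, and $\nabla f(0)\ne0$. Replacing the last term by $M\norm y^2$ makes it strongly convex instead. With $v=u/\norm u$, the estimate is $\varphi(\norm u^2)v_1v$. It lies on the sphere $\{y:\norm y^2=y_1\}$ whenever $\norm u\ge\frac12$, which has probability $1-2^{-d}$. Its multiple by $1+\chi/2$ lies on that sphere with probability zero.
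\end{proof}

Taking $x$ to be an initial state in part (i) shows that the first update of \cite[Algorithm~1]{wang} already forces $\delta=1$. Part (ii) shows that stationarity is not the cause: a convex loss can turn the ball-uniform law back into the singular sphere-uniform law. Neither part contradicts~\cite{wang}, whose privacy theorems are stated only for directional derivatives.

We therefore move the midpoint. Given a shift radius $\rho>0$ and a probe radius $\beta>0$, draw independent $z,u\sim\mathcal N(0,I_d)$ and put
\begin{equation}\label{eq:pair}
Y=x+\rho z+\beta u,\qquad Y'=x+\rho z-\beta u,\qquad\Delta f=f(Y)-f(Y').
\end{equation}
Each query has law $\mathcal N(x,\nu^2I_d)$, where $\nu^2=\rho^2+\beta^2$. Their placement is described by
\[
\lambda\coloneqq\beta/\rho.
\]
They are close together for small $\lambda$, independent for $\lambda=1$, and symmetric about $x$ in the limit $\lambda\to\infty$. Our estimator is
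\begin{equation}\label{eq:est}
G_f=\xi\,\frac{\Delta f}{2\beta}\,u,\qquad\xi=\tfrac{15}{16}e^{\mathsf L/4},
\end{equation}
where $\mathsf L$ is independent of $(z,u)$ and has density $\frac12e^{-|t|}$. Thus $\E\xi=1$ and $\E\xi^2=75/64$. The gain $\xi$ takes the place of the random squared radius in the ball-uniform estimator (see Remark~\ref{rem:gain}). It changes only the length of the step, and $G_f=0$ when $f$ is constant.

\begin{lemma}\label{lem:est}
Let $f$ be $C^1$, with $f$ or $\nabla f$ Lipschitz, and let $f^\nu(x)=\E f(x+\nu Z)$. Then
\[
\E G_f=\nabla f^\nu(x),\qquad\E\norm{G_f}^2\le(3d+6)\,\E\norm{\nabla f(x+\nu Z)}^2.
\]
\end{lemma}

\begin{proof}
Fix $z$ and let $q(u)=\Delta f/(2\beta)$. This function is odd, and $\nabla q=\frac12(\nabla f(Y)+\nabla f(Y'))$. Gaussian integration by parts gives $\E[qu]=\E\nabla q$ and
\[
\E[q^2\norm u^2]=d\,\E q^2+2\E[q\inner u{\nabla q}]\le d\,\E q^2+\tfrac12\E[q^2\norm u^2]+2\E\norm{\nabla q}^2.
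\]
By the Gaussian Poincar\'e inequality, $\E[q^2\norm u^2]\le(2d+4)\E\norm{\nabla q}^2$. Now average over $z$ and $\xi$.
\end{proof}

\subsection{The Algorithm}

Fix $\lambda>0$ and radii with $\beta_t=\lambda\rho_t$, and let $\nu_t^2=\rho_t^2+\beta_t^2$. In round $t$, agent $i$ draws fresh independent $(z,u,\xi)$, computes $g_i(t)$ from~\eqref{eq:est} with $f=f_{i,t}$ and $x=x_i(t)$, and applies~\eqref{eq:update}. We call $(z,u)$ the \emph{seed}. Only the gain must be kept secret, and our guarantees hold even if every seed is published.

\section{Regret and Convergence Guarantees}

Lemma~\ref{lem:est} does not involve $\lambda$, so the same optimization bounds hold for every placement. The function $f^\nu$ inherits convexity, Lipschitz continuity and smoothness from $f$. If $f$ is $L_0$-Lipschitz, then
\[
|f^\nu-f|\le L_0\nu\sqrt d,\qquad\E\norm{G_f}^2\le(3d+6)L_0^2.
\]
If $\nabla f$ is $L_1$-Lipschitz, then
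\[
\norm{\nabla f^\nu-\nabla f}\le L_1\nu\sqrt d,\qquad\E\norm{G_f}^2\le(6d+12)\bigl(\norm{\nabla f(x)}^2+L_1^2\nu^2d\bigr).
\]
These imply the conclusions of \cite[Lemma~1]{wang} with $d$ replaced by $3d+5$ and $\beta$ by $\nu\sqrt d$. The proofs of \cite[Theorems~1 and~2]{wang} use the estimator only through those conclusions and conditional independence. Their bounds therefore carry over.

\begin{corollary}
Suppose that all agents start at the same point, within distance $R_0$ of a minimizer $x^\star$ of the total loss.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $L_0$-Lipschitz online losses and $\eta_t=\eta$, the expected regret $\E\sum_{t,i}[f_{i,t}(x_j(t))-f_{i,t}(x^\star)]$ of every agent $j$ is at most
\[
\frac{NR_0^2}{2\eta}+CN\eta TL_0^2\Bigl(\frac dN+\frac{1+\ln N}{1-\sigma}+\sqrt{\frac d{1-\sigma}}\Bigr)+2NL_0\sqrt d\sum_{t<T}\nu_t .
\]
This is $O(\sqrt T)$ when $\eta$ and $\nu_t$ are of order $T^{-1/2}$.
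\item For $\mu$-strongly convex, $L_1$-smooth offline losses, let $\eta_t=8/(\mu(t+t_0))$ with $t_0\ge256(3d+6)L_1^2/(\mu^2(1-\sigma^2))$, and let $\nu_t=O(1/(t+t_0))$. Then $\E\norm{\frac1N\sum_ix_i(t)-x^\star}^2=O(1/t)$.
\end{enumerate}
\end{corollary}

\section{Differential Privacy Guarantees}

\subsection{A Cauchy Tail for Convex Functions}

If $f$ and $w$ are linear with $\norm{\nabla w}\le\norm{\nabla f}\ne0$, then $\Delta w/\Delta f$ is a possibly degenerate Cauchy variable with location and scale at most one in absolute value. This is the observation behind \cite[Lemma~3]{wang}. To state what survives for convex $f$, define
\[
A\coloneqq1+\lambda+\lambda^{1/3}d^{1/6},\qquad
\Al\coloneqq1+\lambda+\min\{\lambda^{1/3},\lambda^{2/3}\}\,d^{1/6}.
\]
We have $\Al=A$ for $\lambda\ge1$, and $1\le\Al\le A\le3$ for $\lambda\le d^{-1/2}$.

\begin{theorem}\label{thm:cauchy}
Fix $x\in\R^d$ and $\rho,\beta>0$ in~\eqref{eq:pair}.
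\begin{enumerate}[label=\textup{(\roman*)}]
\item If $f,w$ are $C^1$, $f$ is convex, and $\norm{\nabla w}\le\norm{\nabla f}$ everywhere, then
\[
\Prob\bigl(|\Delta w|>t|\Delta f|\bigr)\le CA/t\qquad\text{for all }t>0.
\]
\item There is such a pair, with both functions convex and Lipschitz and $w$ a nondecreasing function of the last coordinate alone, for which
\[
\Prob\bigl(u_d>0,\ \Delta f\le0,\ \Delta w>t|\Delta f|\bigr)\ge c\min\{1,\Al/t\}\qquad\text{for all }t>0.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Part (i) assumes no upper or lower bound on the gradient or the curvature of $f$, and the radii need not be small.

\subsection{Single-Round Privacy}

Let $\delta^\star(\epsilon)$ be the supremum of $\delta_\epsilon$ between the laws of $(z,u,G_f)$ and $(z,u,G_h)$, over all $x$ and all $\chi$-close $f,h$. Put
\[
\Psi_\epsilon(v)\coloneqq\min\Bigl\{1,\ v\ln\Bigl(2+\frac1{\epsilon+v}\Bigr)\Bigr\}.
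\]

\begin{theorem}\label{thm:single}
For all $d\ge2$, $\rho,\beta>0$, $\chi\in(0,1]$ and $\epsilon\ge0$,
\begin{equation}\label{eq:main}
c\,\Psi_\epsilon(\chi\Al)\le\delta^\star(\epsilon)\le C\,\Psi_\epsilon(\chi A).
\end{equation}
Moreover, suppose that the seed is hidden and $\xi$ is replaced by any independent positive gain. If $G_f$ is then $(\epsilon,\delta)$-differentially private, we must have $e^\epsilon-1+\delta\ge c\min\{1,\chi\Al\}$. Both lower bounds hold already for Lipschitz losses.
\end{theorem}

For fixed $\epsilon>0$, Theorems~\ref{thm:neg} and~\ref{thm:single} give the following exact orders, each capped at one.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Placement & Ratio & Worst-case $\delta$\\
\hline
Close pair at a random location & $\lambda\le d^{-1/2}$ & $\chi$\\
Independent points & $\lambda=1$ & $\chi d^{1/6}$\\
Negatively correlated points & $1\le\lambda\le d^{1/4}$ & $\chi\lambda^{1/3}d^{1/6}$\\
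Nearly symmetric points & $\lambda\ge d^{1/4}$ & $\chi\lambda$\\
Symmetric points & $\rho=0$ & $1$\\
\hline
\end{tabular}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The seed has the same law under both losses, so $\delta_\epsilon$ is the mean of its conditional value $\widehat\delta$ given the seed. Let $Q=|\Delta h-\Delta f|/|\Delta f|$, with $0/0=0$. If both increments vanish, then $\widehat\delta=0$. If exactly one vanishes or their signs are opposite, then $\widehat\delta=1$ and $Q\ge1$. Otherwise, taking logarithms gives two standard Laplace laws shifted by $s=4|\ln(\Delta h/\Delta f)|$, and direct integration yields
\begin{equation}\label{eq:laplace}
\widehat\delta=\bigl(1-e^{(\epsilon-s)/2}\bigr)_+ .
\end{equation}
Here $s\ge2\min\{Q,1\}$, and $s\le8Q$ if $Q\le\frac12$.

\emph{Upper bound.} Let $v=\chi A$. By~\eqref{eq:close}, Theorem~\ref{thm:cauchy}(i) applies to $w=(h-f)/(2\chi)$ and gives
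\begin{equation}\label{eq:Q}
\Prob(Q>q)\le Cv/q\qquad(q>0).
\end{equation}
For $\epsilon\le1$ we have $\widehat\delta\le\min\{1,(4Q-\epsilon/2)_+\}$ in every case. Hence
\[
\E\widehat\delta\le\int_0^1\Prob(4Q>r+\epsilon/2)\,\ud r\le\int_0^1\frac{Cv}{r+\epsilon+v}\,\ud r=Cv\ln\Bigl(1+\frac1{\epsilon+v}\Bigr).
\]
For $\epsilon>1$, use the bound at $\epsilon=1$.

\emph{Lower bounds.} Now let $v=\chi\Al$, take $f,w$ from Theorem~\ref{thm:cauchy}(ii), and set $h=f+\frac\chi2w$. This pair is $\chi$-close, and
\begin{equation}\label{eq:flip}
\Prob(Q>q)\ge c\min\{1,v/q\},\qquad\Prob(u_d>0,\ \Delta f\le0<\Delta h)\ge c\min\{1,v\}.
\end{equation}
The second inequality gives $\E\widehat\delta\ge c\min\{1,v\}$, which suffices if $\epsilon+v>\frac12$. If $\epsilon+v\le\frac12$, then~\eqref{eq:laplace} gives $\widehat\delta\ge\frac14\min\{Q,1\}$ on $\{Q\ge\epsilon\}$. Therefore
\[
\E\widehat\delta\ge\frac14\int_{\epsilon+v}^1\Prob(Q>q)\,\ud q\ge cv\ln\frac1{\epsilon+v}\ge c\,\Psi_\epsilon(v).
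\]
Finally, $u_d\Delta w\ge0$ always, because $w$ is a nondecreasing function of the last coordinate. Under a common seed and any positive gain, $(G_f)_d>0$ thus implies $(G_h)_d>0$. By~\eqref{eq:flip}, the probabilities of these two events differ by at least $c\min\{1,v\}$. Differential privacy bounds this difference by $e^\epsilon-1+\delta$.
\end{proof}

\begin{remark}\label{rem:gain}
The shift and the gain have separate roles. Suppose that $\xi$ is replaced by $(d+2)\varrho^2/\norm u^2$, where $\varrho$ is the norm of an independent ball-uniform vector. As $\nu\to0$, $G_f$ then tends exactly to the directional-derivative estimator of~\cite{wang}. Since $\Prob(\varrho^2\le r)=r^{d/2}$, the conditional total variation distance is at most $\min\{1,dQ\}$, and~\eqref{eq:Q} gives $\delta\le C\Psi_0(d\chi A)$. Thus the shift is what makes finite differences private. The log-Laplace gain is an elementary further change that removes the factor $d$.
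\end{remark}

\subsection{Privacy for the Online and Offline Settings}

\begin{theorem}\label{thm:traj}
For every $\epsilon>0$, the broadcast trajectory together with all seeds is $(\epsilon,\delta)$-differentially private, where
\[
\delta=\min\{1,C\Psi_\epsilon(\chi A)\}\quad\text{online},\qquad
\delta=\min\Bigl\{1,\frac{CT\chi A}{1-e^{-\epsilon}}\Bigr\}\quad\text{offline}.
\]
For $\lambda\le d^{-1/2}$, we may replace $A$ by $3$ in both bounds.
\end{theorem}

\begin{proof}
Fix the observed history before a round. The releases of the unaffected agents have the same law under both instances and are independent of the affected release. The update~\eqref{eq:update} is post-processing. Under online adjacency the conditional laws differ in one round only, so Theorem~\ref{thm:single} gives the first claim.

For the second claim we use the Hellinger affinity $\int\sqrt{pq}$ of two densities. Standard Laplace laws shifted by $s$ have affinity $(1+s/2)e^{-s/2}\ge1-s^2/8$. By~\eqref{eq:Q}, the affinity of one round, given any history, is therefore at least
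\[
1-\E\min\{1,8Q^2\}=1-\int_0^1\Prob\bigl(Q>\sqrt{r/8}\bigr)\,\ud r\ge1-C\chi A.
\]
Integrating out the rounds from last to first shows that the two trajectory laws have affinity at least $1-CT\chi A$. It remains to integrate
\[
(1-e^{-\epsilon})(p-e^\epsilon q)_+\le(\sqrt p-\sqrt q)^2,
\]
which follows from $2\sqrt{pq}\le e^{-\epsilon}p+e^\epsilon q$.
\end{proof}

\begin{remark}
Over convex losses, the order $T\chi$ cannot be improved even with hidden seeds. Take linear losses whose unit gradients $g,g'$ form the angle $\vartheta=2\arctan(\chi/2)$. The event $\inner{G}{g'}<0$ is impossible under $g'$. Under $g$ it has probability $\vartheta/\pi$, independently in each round. Hence $\delta\ge1-(1-\vartheta/\pi)^T$ for every $\epsilon$. The guarantees are thus useful only for small $\chi$. As noted in~\cite{wang}, Definition~\ref{def:adj} also forces adjacent losses to have the same minimizers, and we do not remove that restriction.
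\end{remark}

\section{Conclusion}

Two-point estimators with the same limit and the same convergence bounds can have entirely different privacy. Symmetric queries give none, independent queries cost a factor $d^{1/6}$, and a close pair at a random location gives a dimension-free guarantee for every convex $C^1$ loss.

Two questions remain. Our bounds do not match in general for $d^{-1/2}<\lambda<1$, where the true factor lies between $1+\lambda^{2/3}d^{1/6}$ and $1+\lambda^{1/3}d^{1/6}$ up to constants. We also have not determined the privacy of the shifted estimator without a random gain.

\appendices

\section{Proof of Theorem~\ref{thm:cauchy}(i)}\label{app:upper}

For $r\ge0$, let $m_r(y)=f(y)-\min_{\norm{p-y}\le r}f(p)$ be the largest decrease of $f$ within distance $r$ of $y$. Convexity gives $m_{sr}\le\max\{1,s\}\,m_r$ for $s\ge0$.

\begin{lemma}\label{lem:value}
For all $y,y'\in\R^d$, we have $|w(y')-w(y)|\le f(y')-f(y)+11\,m_{\norm{y'-y}}(y)$.
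\end{lemma}

\begin{proof}
Let $r=\norm{y'-y}>0$, fix any $M>m_r(y)$, and let $p$ minimize $f$ on the closed ball of radius $r$ about $y$. Either $\nabla f(p)=0$, or $\norm{y-p}=r$ and $\nabla f(p)$ is a positive multiple of $y-p$. In both cases convexity gives $\norm{\nabla f(p)}\le M/r$.

Put $t=r^2/M$. Every $v$ on the segment $[y,y']$ has $\norm{v-p}\le2r$, so (F1) gives
\[
\norm{\nabla f(S_tv)}\le3M/r,\qquad\norm{S_tv-p}\le\norm{v-p}+t\norm{\nabla f(p)}\le3r.
\]
Consequently $f(S_tv)\ge f(p)-3M\ge f(y)-4M$. Along the flow, $|\frac{\ud}{\ud t}w|\le\norm{\nabla f}^2=-\frac{\ud}{\ud t}f$. Hence
\[
|w(y)-w(S_ty)|\le4M,\qquad|w(y')-w(S_ty')|\le f(y')-f(y)+4M.
\]
The curve $S_t([y,y'])$ has length at most $r$, so $|w(S_ty')-w(S_ty)|\le3M$. Add the three bounds and let $M\downarrow m_r(y)$.
\end{proof}

By translating and rescaling, we assume in both appendices that $x=0$ and $\rho^2+\beta^2=1$. Then $Y,Y'$ are exchangeable standard Gaussian vectors. Define
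\[
a=\rho^2-\beta^2,\qquad b=2\rho\beta=\sqrt{1-a^2},\qquad\zeta=\frac{Y-aY'}b,\qquad\zeta'=\frac{Y'-aY}b.
\]
The vectors $\zeta,\zeta'$ are standard Gaussian, $\zeta$ is independent of $Y'$, $\zeta'$ is independent of $Y$, and $\zeta=bY-a\zeta'$.

\smallskip\noindent
\textbf{Step I: Distance to a random sublevel set.} For a continuous function $F$, let $R_F=\beta^{-1}\dist(Y,\{F\le F(Y')\})$. We claim that
\begin{equation}\label{eq:R}
\Prob(R_F>s)\le2e^{-s^2/8}\quad(s>0),\qquad\text{and hence}\qquad\norm{R_F}_{L^2}\le4.
\end{equation}
Given $z$, both $Y$ and $Y'$ have law $\gamma=\mathcal N(\rho z,\beta^2I_d)$. Let $\alpha=e^{-s^2/8}$, and choose $\ell$ with $\gamma(F<\ell)\le\alpha\le\gamma(F\le\ell)$. If $R_F>s$, then either $F(Y')<\ell$ or $\dist(Y,\{F\le\ell\})>\beta s$. The first event has conditional probability at most $\alpha$. By (F2), the second has conditional probability at most $e^{-s^2/4}/\alpha=\alpha$.

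\smallskip\noindent
\textbf{Step II: An ascent field with small Gaussian divergence.} Let $\fl=f-m_\beta$, which is continuous, and put
\[
m=m_\beta(Y'),\qquad K=\{y:f(y)\le\fl(Y')\}.
\]
The set $K$ is nonempty, closed and convex, and depends only on $Y'$. Its closed $\beta$-neighborhood is $\{\fl\le\fl(Y')\}$, so~\eqref{eq:R} gives
\begin{equation}\label{eq:dist}
\norm{\dist(Y,K)}_{L^2}\le5\beta.
\end{equation}
For $\kappa\in(0,1)$ to be chosen, define
\[
V(y)=(1-\kappa)y-\Pi_K\bigl((1-\kappa)y\bigr),\qquad W(y)=\kappa y+V(y).
\]
Since $y-W(y)\in K$, convexity gives
\begin{equation}\label{eq:ascent}
\inner{W(y)}{\nabla f(y)}\ge f(y)-f(Y')+m\qquad\text{for all }y.
\end{equation}
Below, fields are evaluated at $Y$ and differentiated with $Y'$ fixed. Given $Y'$, the law of $Y$ is $\mathcal N(aY',b^2I_d)$. The divergence that appears in integration by parts for this law is
\[
\mathcal DW\coloneqq\inner W\zeta/b-\dv W.
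\]
We claim that a suitable $\kappa$ gives
\begin{equation}\label{eq:div}
\norm{\mathcal DW}_{L^2}+\norm W_{L^2}/b\le CA.
\end{equation}

Both $\norm{V(y)}$ and $\norm{W(y)}$ are at most $\dist(y,K)+\kappa\norm y$. By~\eqref{eq:dist}, both $L^2$ norms are at most $B\coloneqq5\beta+\kappa\sqrt d$. Almost everywhere, $DV$ is symmetric with $0\preceq DV\preceq I$, so $\tr((DW)^2)\le2\kappa^2d+2\dv V$. Thus (F3) and integration by parts give
\begin{align}
\E(\mathcal DW)^2&\le B^2/b^2+2\kappa^2d+2\,\E\dv V,\label{eq:stein}\\
\E\dv V&=\E\inner V\zeta/b=\E\inner VY-\tfrac ab\,\E\inner V{\zeta'}.\label{eq:divV}
\end{align}
We bound the last two terms separately.

The vector $V(y)$ is the gradient of the convex function $\frac12\dist(\cdot,K)^2$ at $(1-\kappa)y$. Hence $\kappa\inner{V(y)}y\le\frac12\dist(y,K)^2$, and
\begin{equation}\label{eq:radial}
\E\inner VY\le25\beta^2/(2\kappa).
\end{equation}

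For the other term, fix $Y$. For each level $\ell$ with $\{f\le\ell\}\ne\emptyset$, let
\[
V_\ell=(1-\kappa)Y-\Pi_{\{f\le\ell\}}\bigl((1-\kappa)Y\bigr),\qquad t_\ell=\norm{V_\ell}^2/b^2.
\]
This family does not depend on $\zeta'$, and $V$ is one of its members. If $\ell\le\ell'$, the sublevel sets are nested, and the variational inequality for projection gives $\inner{V_{\ell'}}{V_{\ell'}-V_\ell}\le0$. Equivalently,
\[
\norm{V_\ell-V_{\ell'}}^2\le\norm{V_\ell}^2-\norm{V_{\ell'}}^2.
\]
The Gaussian process $X_\ell=-\frac ab\inner{V_\ell}{\zeta'}$ therefore satisfies $\E(X_\ell-X_{\ell'})^2\le|t_\ell-t_{\ell'}|$. Let $\mathsf B$ be a standard Brownian motion. Applying (F4) to finite subfamilies and using separability of $\{V_\ell\}\subset\R^d$, we get
\[
\E\sup_\ell(X_\ell-t_\ell)\le\E\sup_{t\ge0}(\mathsf B_t-t)=\tfrac12.
\]
Consequently $-\frac ab\E\inner V{\zeta'}\le B^2/b^2+\frac12$. Together with~\eqref{eq:stein}--\eqref{eq:radial}, this gives
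\[
\E(\mathcal DW)^2\le3(5\beta+\kappa\sqrt d)^2/b^2+2\kappa^2d+25\beta^2/\kappa+1.
\]
Choose $\kappa=(\beta^2b^2/d)^{1/3}$. Then $\kappa^2d/b^2=\beta^2/\kappa=(\lambda^2d/4)^{1/3}$. Since also $\beta/b=\frac12\sqrt{1+\lambda^2}$ and $b\le1$, the claim~\eqref{eq:div} follows.

\smallskip\noindent
\textbf{Step III: Reduction to thin shells.} Since $A\ge1$, we may assume $t>88$. By exchangeability, at the cost of a factor two it suffices to bound the probability of
\[
\mathcal E=\{|\Delta w|>t|\Delta f|,\ \fl(Y)\ge\fl(Y')\}.
\]
Let $R=\max\{R_{f+w},R_{f-w}\}$ and $j=\lceil\max\{1,R\}\rceil$. On $\mathcal E$, choose $F=f\pm w$ with $\Delta F=\Delta f+|\Delta w|$, and let $y'$ be a point of $\{F\le F(Y')\}$ nearest to $Y$. Then $\norm{y'-Y}\le j\beta$, and Lemma~\ref{lem:value} yields
\[
(t-1)|\Delta f|<\Delta F\le F(Y)-F(y')\le11j\,m_\beta(Y)\le11j\,(m+|\Delta f|).
\]
The last step uses $\fl(Y)\ge\fl(Y')$. If $j\le t/44$, it follows that $|\Delta f|<\tau_jm$, where $\tau_j=22j/t\le\frac12$. If $j>t/44$, then $R>t/88$. Thus
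\begin{equation}\label{eq:shells}
\mathcal E\subseteq\{R>t/88\}\cup\bigcup_{1\le j\le t/44}\mathcal E_j,\qquad
\mathcal E_j\coloneqq\{R\ge j-1,\ |\Delta f|<\tau_jm\}.
\end{equation}

\smallskip\noindent
\textbf{Step IV: Probability of a shell.} Fix $j\le t/44$, and fix $Y'$ with $m>0$, since otherwise $\mathcal E_j$ cannot occur. Regard $R$ as a $1/\beta$-Lipschitz function of $y=Y$, and set
\[
\theta(y)=\max\Bigl\{-1,\min\Bigl\{1,\frac{f(y)-f(Y')}{\tau_jm}\Bigr\}\Bigr\},\qquad
\omega(y)=\min\{1,(R(y)-j+2)_+\}.
\]
By~\eqref{eq:ascent}, $\ind_{\mathcal E_j}\le2\tau_j\,\omega\inner W{\nabla\theta}$ almost everywhere. Gaussian integration by parts gives
\begin{align*}
\Prob(\mathcal E_j\mid Y')&\le2\tau_j\,\E\bigl[\theta\,(\omega\,\mathcal DW-\inner W{\nabla\omega})\bigm|Y'\bigr]\\
&\le2\tau_j\,\E\bigl[\ind_{\{R>j-2\}}(|\mathcal DW|+\norm W/\beta)\bigm|Y'\bigr].
\end{align*}
Here $\theta$ is only locally Lipschitz. To justify the step, insert smooth compactly supported cutoffs that increase to one and whose gradients tend uniformly to zero. Monotone convergence applies to the nonnegative integrand $\omega\inner W{\nabla\theta}$, and dominated convergence applies on the other side.

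Now average over $Y'$ and use the Cauchy--Schwarz inequality, \eqref{eq:div} and $b\le2\beta$. This gives
\[
\Prob(\mathcal E_j)\le\frac{CA}t\,j\,\Prob(R>j-2)^{1/2}.
\]
By~\eqref{eq:R}, $\Prob(R>s)\le4e^{-s^2/8}$ for $s>0$. The sum over $j$ and the first event in~\eqref{eq:shells} therefore both contribute at most $CA/t$. \qed

\section{Proof of Theorem~\ref{thm:cauchy}(ii)}\label{app:lower}

Write $y=(\bar y,y_d)$, and let $\psi(t)=\int_0^t\min\{1,r_+\}\,\ud r$. This function is convex, vanishes for $t\le0$, and equals $t-\frac12$ for $t\ge1$.

Call an even, convex, Lipschitz $C^1$ function $H:\R^{d-1}\to\R$ a \emph{profile of width $s$} if $\norm{\nabla H}\ge1$ on $\{H\ge1\}$ and
\begin{equation}\label{eq:profile}
\Prob\bigl(H(\bar Y)\ge4,\ H(\bar Y')\ge4,\ |\Delta H|\le s\bigr)\ge c.
\end{equation}
Since $H$ is even, the joint law of $H(\bar Y),H(\bar Y')$ is unchanged if the correlation $a$ is replaced by $|a|$. We do so whenever we compute with this law. Note that $1-|a|\le b^2$.

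\smallskip\noindent
\textbf{Step I: From a profile to a pair.} Given a profile of width $s$, define
\[
f(y)=H(\bar y)+\psi\bigl(y_d-H(\bar y)\bigr),\qquad w(y)=\tfrac12\psi(y_d-2).
\]
The map $(p,q)\mapsto p+\psi(q-p)$ is convex and nondecreasing in $p$. Hence both functions are convex, Lipschitz and $C^1$. With $\theta=\psi'(y_d-H)$, we have $\nabla f=((1-\theta)\nabla H,\theta)$. If $y_d\le2$, then $\nabla w=0$. If $y_d>2$ and $H\le1$, then $\theta=1$. If $H\ge1$, then $\norm{\nabla f}^2\ge(1-\theta)^2+\theta^2\ge\frac12$. Thus $\norm{\nabla w}\le\norm{\nabla f}$ everywhere.

We can write $u_d=\beta Y_d+\rho Z_0$ with $Z_0$ standard Gaussian and independent of $Y_d$. The event $\mathcal W=\{Y_d\in[3,4],\ Z_0\ge1\}$ has constant probability and is independent of $(\bar Y,\bar Y')$. On $\mathcal W$ we have $u_d\ge1$ and $Y_d'\le Y_d-\beta$, so
\[
\Delta w\ge\tfrac12\bigl(\psi(1)-\psi(1-\beta)\bigr)\ge\beta/4.
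\]
If also $H(\bar Y),H(\bar Y')\ge4$, then $\Delta f=\Delta H$.

Next we shrink the width by a standard binning argument (compare~\cite{alon}). Gaussian vectors with correlation $|a|$ are independent and identically distributed given a common Gaussian component. For $0<\tau\le s$, let $p_i$ be the conditional probability that $H(\bar Y)\in[4,\infty)\cap[i\tau,(i+1)\tau)$. Then
\[
\sum_{|i-j|\le\lceil s/\tau\rceil}p_ip_j\le\frac{5s}\tau\sum_ip_i^2.
\]
Taking expectations and using~\eqref{eq:profile} and exchangeability, we obtain, for every $\tau>0$,
\[
\Prob\bigl(H(\bar Y)\ge4,\ H(\bar Y')\ge4,\ -\tau\le\Delta H\le0\bigr)\ge c\min\{1,\tau/s\}.
\]
Intersect this event with $\mathcal W$ and take $\tau=\beta/(5t)$. The probability in the theorem is then at least $c\min\{1,\beta/(st)\}$.

Put $J=(\sqrt d/b)^{1/3}$. Since $\beta\ge\min\{1,\lambda\}/\sqrt2$,
\[
\beta/b+\beta J=\tfrac12\sqrt{1+\lambda^2}+(\beta\lambda/2)^{1/3}d^{1/6}\ge c\Al.
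\]
It remains to find a profile of width at most $C\min\{b,1/J\}$.

\smallskip\noindent
\textbf{Step II: A profile of width $16b$.} Take $H=2\psi(|y_1|)$, and write $Y_1'=|a|Y_1+bZ_1$ with $Z_1$ standard Gaussian and independent of $Y_1$. On the event $Y_1,Z_1\in[3,4]$, we have $Y_1'\ge3$ and $|Y_1-Y_1'|\le8b$. This verifies~\eqref{eq:profile} with $s=16b$.

The proof is now complete if $J\le1/b$. It is also complete if $d$ is at most an absolute constant, because $J\le d^{1/6}/b$. We therefore assume that $d$ is large and $J>1/b$. This implies $b>d^{-1/4}$, and so
\begin{equation}\label{eq:J}
d^{1/3}\le J^2\le d^{1/2}.
\end{equation}

\smallskip\noindent
\textbf{Step III: A random sum of facets.} Let $n=\lfloor(d-1)/2\rfloor\ge d/4$, and let $k$ be an integer with $2\le k\le\sqrt n$. For $S\subseteq\{1,\dots,n\}$, put
\[
X_S(y)=\tfrac12\sum_{i\in S}(y_{2i-1}^2+y_{2i}^2).
\]
If $|S|=k$ and $y$ is standard Gaussian, then $X_S$ has the Gamma density $\gamma_k(t)=t^{k-1}e^{-t}/(k-1)!$ on $t\ge0$. Set
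\[
\ell=\tfrac54(k-1),\qquad p=\gamma_k(\ell)\le1,\qquad\phi(t)=2\sqrt\ell\,(\sqrt t-\sqrt\ell)_+ .
\]
We have $\phi(t)\le(t-\ell)_+$, $0\le\phi'\le1$, and $\phi(\ell+t)\ge t/2$ for $0\le t\le8$. Log-concavity gives $\gamma_k(\ell+t)\le pe^{-t/5}$ for all real $t$, while $\gamma_k(\ell+t)\ge pe^{-t}$ for $t\ge0$. Hence, for $v\ge0$ and $r\in\{1,4\}$,
\begin{equation}\label{eq:gamma}
\E(X_S+v-\ell)_+^r\le Cp\,e^{v/5},\qquad\E\phi(X_S)^2\ge p/4.
\end{equation}
Let $M=\lceil8k/p\rceil$, draw independent uniform $k$-subsets $S_1,\dots,S_M$, and define
\[
F=\sum_{j=1}^M\phi(X_{S_j})^2,\qquad H=2\psi\bigl(3\sqrt{F/k}\bigr).
\]

Each $\phi(X_S)$ is a nonnegative, even, convex, Lipschitz function of $y$. The same is then true of $\sqrt F$ and $H$. Also $H$ is $C^1$, because $F$ is $C^1$ and $H=9F/k$ where $F\le k/9$. Where $\phi(X_S)>0$, its gradient has squared norm $2\ell\ge k$ and is a positive multiple of a coordinate projection of $y$. Any two such gradients have nonnegative inner product. Therefore $\norm{\nabla F}^2\ge4kF$ everywhere, and $\norm{\nabla H}\ge6$ on $\{H\ge1\}$. Only~\eqref{eq:profile} remains to be checked.

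\smallskip\noindent
\textbf{Step IV: Concentration of the sum.} For every choice of the sets, \eqref{eq:gamma} gives $\E F\ge2k$. Let $Z,Z'$ be standard Gaussian vectors with correlation $\alpha\in[0,1)$. We claim that, on average over the sets,
\begin{equation}\label{eq:var}
\E\bigl(F(Z)-F(Z')\bigr)^2\le C\bigl(k+(1-\alpha)k^4/n\bigr).
\end{equation}
Expand the square as a sum over pairs $(j,j')$. By~\eqref{eq:gamma} with $r=4$, the terms with $j=j'$ contribute at most $CMp\le Ck$.

For $j\ne j'$, let $I=S_j\cap S_{j'}$, and let $\Phi_I(y)=\E\phi(X_I(y)+X')^2$, where $X'$ is Gamma distributed with shape $k-|I|$ (zero if $|I|=k$). Condition on the coordinates of $Z$ and $Z'$ that enter $X_I$. The two factors of the $(j,j')$ term are then independent, with common mean $\Phi_I(Z)-\Phi_I(Z')$. The term therefore equals
\[
\E\bigl(\Phi_I(Z)-\Phi_I(Z')\bigr)^2\le2(1-\alpha)\,\E\norm{\nabla\Phi_I(Z)}^2.
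\]
The inequality follows from the Hermite expansion and $1-\alpha^r\le r(1-\alpha)$. Now use $(\phi^2)'(t)\le2(t-\ell)_+$, the stochastic domination of $X'$ by $X_{S_j}$, and~\eqref{eq:gamma} with $r=1$. Since $\norm{\nabla X_I}^2=2X_I$, these give
\[
\norm{\nabla\Phi_I}^2\le Cp^2X_Ie^{2X_I/5}\le Cp^2\bigl(e^{X_I/2}-1\bigr).
\]
The Gaussian mean of the right side is $Cp^2(2^{|I|}-1)$. Counting the common subsets of $S_j$ and $S_{j'}$ gives
\[
\E2^{|I|}\le(1+k/n)^k\le1+2k^2/n.
\]
The terms with $j\ne j'$ thus contribute at most $CM^2p^2(1-\alpha)k^2/n$. As $Mp\le9k$, this proves~\eqref{eq:var}.

By Markov's inequality, we can fix sets for which~\eqref{eq:var} holds at both $\alpha=0$ and $\alpha=|a|$, with a larger constant. Then
\[
\operatorname{Var}F\le Ck^2(1/k+k^2/n),\qquad\norm{\Delta F}_{L^2}\le Ck\bigl(k^{-1/2}+bk/\sqrt d\bigr).
\]
Take $k=\lfloor c_0J^2\rfloor$ with a sufficiently small absolute constant $c_0$. By~\eqref{eq:J}, for large $d$ we have $2\le k\le\sqrt n$ and $\operatorname{Var}F\le k^2/10$. Since $b/\sqrt d=J^{-3}$, we also have $\norm{\Delta F}_{L^2}\le Ck/J$.

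By Chebyshev's inequality, with probability at least $7/10$ both $F(\bar Y)$ and $F(\bar Y')$ are at least $k$ and $|\Delta F|\le Ck/J$. On this event both values of $H$ are at least $5$, and $|\Delta H|\le3|\Delta F|/k\le C/J$. Thus $H$ is a profile of width $C/J$. \qed

\end{document}
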